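# When Is Sparse Spectral Clustering Block Diagonal? An Error Bound and the Exact Penalty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Spectral Clustering (SSC) penalizes the $\ell_1$-norm of $UU^\top$ because this matrix is block diagonal, and hence sparse, for an ideal embedding $U$. This work asks whether the implication can be reversed for embeddings that retain the trivial Laplacian eigenvector. We show that a large enough penalty does force block structure, and turns SSC into the normalized cut problem itself. On regular graphs with $n$ vertices, in units of the largest normalized affinity, the worst-case threshold is $\Theta(n^{1/4})$ for two clusters and $\Theta(\sqrt{n-k})$ for $k\ge3$ clusters. The growth is caused by a few heavy rows. If the $\ell_1$-norm of each row is squared, an absolute constant suffices for every graph and every $k$. The main tool is a global error bound with a constant independent of $n$, $k$, the degrees and the cluster sizes. It is attained by an $O(n^3)$ rounding algorithm that returns exactly $k$ clusters.

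## Introduction

Spectral Clustering (SC) is a standard way to group unlabeled data (Shi and Malik 2000; Ng, Jordan, and Weiss 2002). Let $W$ be a symmetric nonnegative affinity matrix on $V=\{1,\dots,n\}$, with self-loops allowed. Write $d_i>0$ for its row sums, $D=\mathrm{diag}(d_i)$, $\mathrm{vol}(C)=\sum_{i\in C}d_i$ and $L=I-D^{-1/2}WD^{-1/2}$. SC minimizes $\langle L,UU^\top\rangle$ over $U\in\mathbb R^{n\times k}$ with $U^\top U=I$, and then applies k-means to the normalized rows of $U$.

Let $v_i=\sqrt{d_i}$, so that $Lv=0$. A partition of $V$ has the *clustering matrix*
$$Q_{ij}=\begin{cases}v_iv_j/\mathrm{vol}(C)&\text{if $i,j$ lie in the same part $C$,}\\0&\text{otherwise.}\end{cases}$$
It is a block diagonal projection, and $\langle L,Q\rangle$ is the normalized cut of the partition. Let $\mathcal Q_k$ be the set of clustering matrices with exactly $k$ nonempty parts.

To favor such matrices, Lu, Yan, and Lin (2016) added a sparsity penalty on $UU^\top$ and solved a convex relaxation. Lu, Feng, Lin, and Yan (2018) kept the nonconvex constraint and applied ADMM to a smoothed form of
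$$\min_{U^\top U=I}\ \langle L,UU^\top\rangle+\beta_0\|UU^\top\|_1, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. The penalty is motivated by the fact that block diagonal matrices are sparse. What a user needs is the converse. *Must a sparse $UU^\top$ be close to block diagonal, and how large a penalty makes it exactly so?*

The question needs a normalization, since the smallest value of $\|UU^\top\|_1$ is attained by coordinate projections, which ignore all but $k$ points. We keep a property of every clustering matrix and of the SC solution on a connected graph:
$$\mathcal P_k=\{P=UU^\top:\ U^\top U=I_k,\ Pv=v\}.$$
The $U$-step of ADMM remains an eigenvector computation, now on $v^\perp$. We weight the $\ell_1$-norm by the degrees,
$$r_i(X)=\frac1{v_i}\sum_j|X_{ij}|v_j,\qquad \|X\|_v=\sum_i d_i\,r_i(X)=\sum_{i,j}v_iv_j|X_{ij}|,$$
and for $1\le p\le2$ we study
$$\min_{P\in\mathcal P_k}\ F(P)=\langle L,P\rangle+\beta\sum_i d_i\,r_i(P)^p. \tag{2}$$
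If $W$ is *regular*, meaning that all $d_i$ equal $d$, then the case $p=1$ is (1) restricted to $\mathcal P_k$, with $\beta_0=\beta d$. Since $Pv=v$ gives $r_i(P)\ge1$, the *excess*
$$\Delta_p(P)=\sum_i d_i\big(r_i(P)^p-1\big)$$
is nonnegative. It vanishes on $\mathcal Q_k$.

In this work, we prove that every $P\in\mathcal P_k$ is within $O(\Delta_2(P))$ of $\mathcal Q_k$, with an absolute constant. The corresponding statement for the plain $\ell_1$-norm is false. On a regular graph, a matrix in $\mathcal P_3$ can have norm $n+O(\sqrt n)$, against the minimum $n$, and still be at distance $\Omega(n)$ from every clustering matrix. We then determine, up to absolute constants, the worst-case weight at which the $\ell_1$ penalty becomes exact on regular graphs.

## The Proposed Rounding Algorithm

This section describes how to turn $P\in\mathcal P_k$ into $k$ clusters. Write $r_i=r_i(P)$ and define
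$$T_{ij}=\frac{|P_{ij}|v_j}{v_ir_i},\qquad m_i=d_ir_i,\qquad \delta(i,j)=\|T_i-T_j\|_1, \tag{3}$$
where $T_i$ is the $i$-th row of $T$. The matrix $T$ is stochastic. It is reversible with respect to $m$, because $m_iT_{ij}=v_iv_j|P_{ij}|$. Call a vertex $i$ *pure* if
$$\sum_{j:\ \delta(i,j)>1/10}T_{ij}\le\frac1{10}. \tag{4}$$

> **Algorithm 1: Round $P\in\mathcal P_k$ to $Q\in\mathcal Q_k$**
>
> 1. Compute $T$, $\delta$ and the pure vertices by (3) and (4).
> 2. Put pure vertices $i,j$ in the same part when $\delta(i,j)\le1/5$, and make all other vertices singletons. Let $Q^0$ be the clustering matrix and $k'$ the number of parts.
> 3. Let $B=\{i:\ r_i(P-Q^0)\ge1\}$.
> 4. If $k'>k$, merge $k'-k$ parts contained in $B$ into one of the other parts.
> 5. If $k'<k$, split off vertices of $B$ as singletons until there are $k$ parts.
> 6. Return the clustering matrix $Q$ of the resulting partition.

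The algorithm takes $O(n^3)$ arithmetic operations.

## Main Result: The Exactness Analysis

Throughout, $1\le k<n$, and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition 1.** Problem (2) is *exact* if all its global minimizers lie in $\mathcal Q_k$.

**Definition 2.** Let $\alpha=\max_{i,j}w_{ij}/(d_id_j)$. The *threshold* $b_p(n,k)$ is the infimum of the $b>0$ such that (2) is exact at $\beta=b\alpha$ for every regular $W$ on $n$ vertices.

The penalty is constant on $\mathcal Q_k$, so the minimizers of an exact problem are precisely the optimal normalized cuts. Exactness persists when $\beta$ increases. For regular $W$, the ratio $\beta/\alpha$ equals $\beta_0$ divided by the largest entry of $D^{-1/2}WD^{-1/2}$.

We first analyze Algorithm 1. Put $S=D^{-1/2}PD^{1/2}$. Then $S^2=S$, and the $i$-th row of $S$ has $\ell_1$-norm $r_i$.

**Lemma 1.** *Algorithm 1 is well defined, and $\|P-Q\|_v\le9\|P-Q^0\|_v$.*

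*Proof.* Consider two pure vertices and their closed $\delta$-balls of radius $1/10$. If the balls meet, the vertices are at distance at most $1/5$. If they are disjoint, (4) shows that the distance is at least $8/5$. Hence the relation in Step 2 is transitive.

Let $C_1,\dots,C_h$ be the parts not contained in $B$. We claim that
$$h\le k\le h+|B|. \tag{5}$$
The matrix $S^0=D^{-1/2}Q^0D^{1/2}$ takes degree-weighted averages over the parts. Every row of $S-S^0$ outside $B$ has $\ell_1$-norm less than 1. Choose $i_a\in C_a\setminus B$. The $h\times h$ matrix with entries $(S\mathbf 1_{C_b})_{i_a}$ differs from the identity by less than 1 in each row, so it is invertible. Thus $h\le\operatorname{rank}S=k$.

Next, suppose that $f$ in the range of $S$ vanishes on $B$ and has average zero on $C_1,\dots,C_h$. Then $S^0f=0$, so $f=(S-S^0)f$. Evaluating this at a coordinate where $|f|$ is largest gives $f=0$. We imposed $h+|B|$ linear conditions, so (5) follows. Therefore Steps 4 and 5 can be carried out.

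Splitting a vertex $i$ off its part $C$ changes a clustering matrix by $4d_i\,\mathrm{vol}(C\setminus\{i\})/\mathrm{vol}(C)\le4d_i$ in $\|\cdot\|_v$. The partitions of $Q$ and $Q^0$ coincide once all vertices of $B$ are split off. Hence $\|Q-Q^0\|_v\le8\,\mathrm{vol}(B)\le8\|P-Q^0\|_v$. ∎

**Lemma 2.** $\ \sum_i m_i\|(T^2)_i-T_i\|_1\le2\Delta_2(P)$.

*Proof.* Let $H_{ij}=d_i\sum_l|S_{il}||S_{lj}|$. Since $S^2=S$, we have $m_iT_{ij}=d_i|S_{ij}|\le H_{ij}$. Since $r_l\ge1$, we also have
$$m_i(T^2)_{ij}=d_i\sum_l|S_{il}||S_{lj}|/r_l\le H_{ij}.$$
The entries of each of these two matrices sum to $\sum_ld_lr_l$. By the symmetry of $d_i|S_{il}|$, the entries of $H$ sum to $\sum_ld_lr_l^2$. So both are within $\sum_ld_l(r_l^2-r_l)\le\Delta_2(P)$ of $H$. ∎

**Lemma 3.** *Let $T$ be any stochastic matrix that is reversible with respect to a positive probability vector $\pi$. Let $\varepsilon=\sum_i\pi_i\|(T^2)_i-T_i\|_1$. Then:*

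*(a) $\ \sum_{i,j:\ \delta(i,j)>1/10}\pi_iT_{ij}=O(\varepsilon)$.*

*(b) The partition of Step 2 satisfies $\sum_i\pi_i\|T_i-\pi_{C(i)}\|_1=O(\varepsilon)$. Here $C(i)$ is the part containing $i$, and $\pi_C$ is $\pi$ conditioned on $C$.*

Lemma 3 is the central step, and it is proved in the supplementary material. The difficulty is that the densities $T_{ij}/\pi_j$ may range over arbitrarily many scales. The proof shows that they are almost constant around each vertex, except on transitions of total probability $O(\varepsilon)$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $W$, $k$ and $P\in\mathcal P_k$, Algorithm 1 returns $Q\in\mathcal Q_k$ with*
$$\|P-Q\|_v\le C_0\,\Delta_2(P).$$
*Moreover,*
$$\Delta_2(P)=\Theta\Big(\min_{Q\in\mathcal Q_k}\sum_id_i\big(r_i(P-Q)+r_i(P-Q)^2\big)\Big).$$

*Proof.* Consider the four matrices with entries
$$v_iv_jP_{ij},\qquad m_iT_{ij},\qquad \frac{m_im_j}{m(C)},\qquad\frac{d_id_j}{\mathrm{vol}(C)},$$
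where the last two are supported on the blocks $C\times C$ of Step 2. The first two are at $\ell_1$-distance $\Delta_1(P)$. The middle two are at distance $O(\Delta_2(P))$, by Lemma 2 and Lemma 3(b) with $\pi$ proportional to $m$.

Since $m_i\ge d_i$, comparing the last two with $d_id_j/m(C)$ bounds their distance on $C\times C$ by $3(m(C)-\mathrm{vol}(C))$. These bounds sum to $3\Delta_1(P)$. As $\Delta_1\le\Delta_2$, we obtain $\|P-Q^0\|_v=O(\Delta_2(P))$, and Lemma 1 gives the first claim.

For any $Q\in\mathcal Q_k$, put $e_i=r_i(P-Q)$. Then $r_i-1\le e_i\le r_i+1$. Hence $r_i^2-1\le2e_i+e_i^2$ and $e_i^2\le2e_i+r_i^2-1$. These inequalities and the first claim give the second. ∎

**Theorem 2.** *Let $N=\mathrm{vol}(V)/\min_id_i$, or let $N=n-k$ if $W$ is regular. There is an absolute constant $C_1$ such that (2) is exact whenever*
$$\beta>C_1N^{1-p/2}\alpha .$$
*For such $\beta$, Algorithm 1 turns every $P\in\mathcal P_k$ into a partition with normalized cut at most $\langle L,P\rangle+\beta\Delta_p(P)$. In particular, for $p=2$ the condition is $\beta>C_1\alpha$, for every graph and every $k$.*

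*Proof.* If $X$ has trace zero, then $|\langle L,X\rangle|\le\alpha\|X\|_v$. So if some $\bar Q$ in the convex hull of $\mathcal Q_k$ satisfies $\|P-\bar Q\|_v\le b\Delta_p(P)$, then
$$\langle L,\bar Q\rangle\le\langle L,P\rangle+b\alpha\Delta_p(P),\qquad F(P)\ge\min_{\mathcal Q_k}F+(\beta-b\alpha)\Delta_p(P). \tag{6}$$
By Theorem 1, $\Delta_p(P)>0$ unless $P\in\mathcal Q_k$. It therefore suffices to show that the output $Q$ can serve as $\bar Q$ with $b=O(N^{1-p/2})$.

Write $d_*=\min_id_i$. We first note that
$$\|P-Q\|_v\le\Delta_1(P)+4Nd_*. \tag{7}$$
For general $W$ this is the triangle inequality. For regular $W$, the matrix $I-P$ has zero row sums, so its $\ell_1$-norm is twice the sum of its positive entries. This gives $\|I-P\|_v=2(n-k)d+\Delta_1(P)$ and $\|I-Q\|_v=2(n-k)d$, and (7) follows.

Put $s_i=r_i-1$, so that $r_i^p-1\ge\max(s_i,s_i^p)$. If $\Delta_p>N^{p/2}d_*$, then (7) gives $\|P-Q\|_v\le5N^{1-p/2}\Delta_p$. Otherwise every $s_i$ is at most $\sqrt N$, and
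$$\Delta_2=\sum_id_i(2s_i+s_i^2)\le3N^{1-p/2}\Delta_p.$$
Theorem 1 finishes this case. ∎

For two clusters there is a better bound, also proved in the supplementary material.

**Lemma 4.** *If $W$ is regular and $P\in\mathcal P_2$, then some $\bar Q$ in the convex hull of $\mathcal Q_2$ satisfies*
$$\|P-\bar Q\|_1=O\big(n^{1/4}(\|P\|_1-n)\big).$$

**Theorem 3.** *When $n-k$ exceeds an absolute constant,*
$$b_1(n,2)=\Theta(n^{1/4}),\qquad b_p(n,k)=\Theta\big((n-k)^{1-p/2}\big)\quad\text{for }k\ge3,\ 1\le p\le2.$$

*Proof.* The upper bound for $k\ge3$ is Theorem 2. For $k=2$ it follows from Lemma 4 and (6). The next section proves both lower bounds. ∎

The case of zero excess is classical. It is the finite form of the characterization of contractive projections (Douglas 1965; Andô 1966), and it underlies the matrix formulation of k-means by Peng and Wei (2007). Zippin (1981) and Kitaev (2024) proved dimension-free approximate structure theorems under operator norm hypotheses, which here would control every row. A penalty controls only a sum over rows. Theorem 3 shows that $p=2$ is the smallest exponent for which such a sum gives a dimension-free threshold. Sinop (2016) rounds a subspace already known to be close to a clustering in spectral norm, with a square-root loss, whereas we deduce closeness from sparsity.

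On the same feasible set, Carson et al. (2017) penalize the negative entries of $U$, and Huang et al. (2022) penalize $\|U\|_1$. Error bounds and exact penalties for nonnegative orthonormal matrices are due to Jiang et al. (2023), Qian, Pan, and Xiao (2024), and Chen, He, and Zhang (2025). In those models, the basis that displays the clusters is part of the variable. The SSC penalty is invariant under rotations of $U$, so that basis has to be found. We know of no earlier dimension-free error bound or sharp threshold for this penalty.

Lemma 3 has a counterpart for unweighted graphs in correlation clustering, where disagreements are charged to inconsistent triangles (Bansal, Blum, and Chawla 2004). Grouping vertices with nearly equal neighborhoods is also a familiar idea there.

## Examples

In this section, we prove the lower bounds of Theorem 3. Both examples store part of the squared norm of a column of $U$ on two *outlier* vertices. This is a Naimark dilation, and it costs only $O(\sqrt n)$ in the $\ell_1$-norm. In both, $W$ is regular with largest entry 1. At $\beta=b\alpha$ we then have
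$$d\,F(P)=\text{const}-\langle W,P\rangle+b\sum_i(r_i^p-1). \tag{8}$$

### Three or more clusters

This example uses the pentagon configuration of Lovász (1979). Let $N=n-k+3$ and $q=\lfloor(N-4)/5\rfloor$. Among the first $N$ vertices, choose disjoint groups $G_0,\dots,G_4$ of size $q$ and four further vertices $o_1,\dots,o_4$. Let $A$ be the adjacency matrix that completely joins $G_g$ to $G_{g+1}$, with indices modulo 5. Put
$$z=(2q\mathbf 1-A\mathbf 1)/n,\qquad W=A+z\mathbf 1^\top+\mathbf 1z^\top.$$
Then $W$ is regular and nonnegative, with largest entry 1. Also $\langle W-A,P\rangle$ is constant on $\mathcal P_k$.

Mantel's theorem states that a triangle-free graph on $s$ vertices has at most $s^2/4$ edges. The graph of $A$ is triangle-free. With $G=\bigcup_gG_g$, every clustering matrix therefore satisfies
$$\langle A,Q\rangle\le\sum_C\frac{|C\cap G|^2}{2|C|}\le\frac{5q}2. \tag{9}$$

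Let $\gamma=2\cos(2\pi/5)=(\sqrt5-1)/2$, and define
$$x=\sqrt{\tfrac{2\gamma}{5q}}\sum_g\cos\tfrac{2\pi g}5\,\mathbf 1_{G_g}+\sqrt{\tfrac{1-\gamma}2}\,(\mathbf e_{o_1}-\mathbf e_{o_2}).$$
Define $y$ in the same way, with sines and $o_3,o_4$. Let the columns of $U$ be $x$, $y$, the normalized indicator of the first $N$ vertices, and the last $k-3$ coordinate vectors. Then $P=UU^\top\in\mathcal P_k$. For $i\in G_g$ and $j\in G_{g'}$,
$$P_{ij}=\frac1N+\frac{2\gamma}{5q}\cos\frac{2\pi(g-g')}5\ \ge\ \frac1N-\frac1{5q}=-O(q^{-2}),$$
since $2\gamma\cos(4\pi/5)=-1$.

The number $r_i-1$ is twice the negative mass of row $i$. It is $O(\sqrt q)$ for the four outliers and $O(q^{-1/2})$ for the rest of the first $N$ vertices. It is zero elsewhere. Hence $\sum_i(r_i^p-1)=O(q^{p/2})$. On the other hand,
$$\langle A,P\rangle=10q^2\Big(\frac1N+\frac{\gamma^2}{5q}\Big)=(5-\sqrt5)q-O(1).$$
For large $q$, this exceeds the bound in (9) by at least $q/4$. By (8), $P$ beats every clustering unless $b=\Omega(q^{1-p/2})$, as required.

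For $k=3$ this is the matrix announced in the introduction. It has $\|P\|_1=n+O(\sqrt n)$, and $\|P-Q\|_1\ge\langle A,P-Q\rangle=\Omega(n)$ for every clustering matrix $Q$.

### Two clusters

Let $\tau=\lfloor n^{3/4}\rfloor$ and $N=\lfloor n/2\rfloor-\tau-1$. Let $s\in\{0,\pm1\}^n$ have $N$ entries of each sign, and let $t\in\{0,\pm1\}^n$ have $\tau$ entries of each sign. Choose their supports to be disjoint and to avoid two vertices $o_1,o_2$. Put
$$A=st^\top+ts^\top-\frac{2\tau}n\,ss^\top,\qquad W=\frac{\mathbf 1\mathbf 1^\top+A}2.$$
Since $A\mathbf 1=0$, the matrix $W$ is regular. It is nonnegative, with largest entry 1.

Take $Q\in\mathcal Q_2$ with smaller part $C$ of size $c\le n/2$. Put $\sigma=|s^\top\mathbf 1_C|\le c$. As $|t^\top\mathbf 1_C|\le\tau$,
$$\langle A,Q\rangle=\frac{n\,\mathbf 1_C^\top A\mathbf 1_C}{c(n-c)}\le2\tau\,\frac{\sigma(n-\sigma)}{c(n-c)}\le2\tau.$$

Now let $x=s/2+2t+h(\mathbf e_{o_1}-\mathbf e_{o_2})$. For large $n$ we can choose $0<h\le\sqrt n$ so that $\|x\|_2^2=n$. Then $P=(\mathbf 1\mathbf 1^\top+xx^\top)/n$ lies in $\mathcal P_2$, and
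$$\langle A,P\rangle=\frac{8N\tau}n-\frac{2\tau N^2}{n^2}=\Big(\frac72-o(1)\Big)\tau.$$
An entry of $P$ can be negative only if it involves an outlier or has both indices in the support of $t$. Thus $\|P\|_1-n=O(\sqrt n+\tau^2/n)=O(\sqrt n)$. By (8) with $p=1$, $P$ beats every clustering unless $b=\Omega(\tau/\sqrt n)=\Omega(n^{1/4})$. This completes the proof of Theorem 3.

## Conclusion and Future Work

This paper examined the converse of the observation on which SSC rests. Once the trivial eigenvector is retained, a sparsity penalty on $UU^\top$ does force block diagonal structure. The $\ell_1$ penalty needs a worst-case relative weight of order $n^{1/4}$ for two clusters and $\sqrt{n-k}$ for more. Squaring the row norms removes the dependence on the size of the problem.

Several questions remain. Our absolute constants are large and have not been optimized. The rounding guarantee applies to any feasible iterate, but exactness concerns global minimizers, and it would be useful to know when the stationary points reached by ADMM are clustering matrices. The order of $b_p(n,2)$ for $1<p<2$ is also left open.

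# Supplementary Material

## Proof of Lemma 3

Put $\varepsilon_x=\|(T^2)_x-T_x\|_1$, $t(x,y)=T_{xy}/\pi_y$ and $\ell(x,y)=\log t(x,y)\in[-\infty,\infty)$. Both $t$ and $\ell$ are symmetric. Let $X,Y,Z$ be consecutive states of the stationary chain. The triple $(x,y,z)$ has probability $\pi_x\pi_y\pi_z\,t(x,y)t(y,z)$. Given $Y$, the states $X$ and $Z$ are independent with law $T_Y$.

**Proof of (a).** Set $u=1/100$. For each $x$, choose a finite quantile $M(x)$ with
$$\Pr[\ell(x,Y)<M(x)\mid X=x]\le\tfrac18\le\Pr[\ell(x,Y)\le M(x)\mid X=x]. \tag{10}$$

*Step 1: the density rarely drops across its quantile.* Call $(x,y,z)$ *crossing* if
$$\ell(x,y)\ge M(x)-u\quad\text{and}\quad\ell(x,z)\le\min\{\ell(x,y)-u,\ M(x)+2u\}.$$
Fix $x$ and put $f=t(x,\cdot)$. Let $\phi$ equal 0 below $M(x)-2u$, equal 1 above $M(x)+3u$, and be linear in between. Put $g=\phi(\ell(x,\cdot))$. By symmetry of $t$,
$$\sum_{y,z}\pi_y\pi_z\,t(y,z)\,(f(y)-f(z))_+\,(g(y)-g(z))=\sum_y\pi_y\,g(y)\,(f-Tf)(y)\le\varepsilon_x.$$
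The inequality uses $\pi_y(f-Tf)(y)=T_{xy}-(T^2)_{xy}$.

All terms on the left are nonnegative. For a crossing triple, $f(y)-f(z)\ge uf(y)/2$ and $g(y)-g(z)\ge1/5$. Averaging over $x$ gives
$$\Pr[(X,Y,Z)\text{ is crossing}]\le10\varepsilon/u.$$

*Step 2: consecutive transitions can be compared.* Call a pair $\{x,y\}$

- *low for $x$* if $\ell(x,y)<M(x)-u$;
- *high* if it is low for neither endpoint;
- *flat* if $\ell(x,y)$ is within $u$ of both $M(x)$ and $M(y)$.

Let $\mathcal E$ be the set of triples such that $\{x,y\}$ is high and
$$\ell(y,z)\le\min\{\ell(x,y)-u,\ M(x)+2u,\ M(y)+2u\}.$$
Take such a triple. If $\ell(x,z)\le\ell(y,z)$, it is crossing. Otherwise $(y,x,z)$ is a crossing triple whose probability is at least that of $(x,y,z)$. Hence $\Pr[\mathcal E]\le20\varepsilon/u$.

*Step 3: high pairs are mostly flat.* Suppose that $\{X,Y\}$ is high but not flat, and that $M(Y)\le M(X)$. Then $\ell(X,Y)>M(Y)+u$. By (10), $\ell(Y,Z)\le M(Y)$ with conditional probability at least $1/8$, and then the triple lies in $\mathcal E$. Since $(X,Y)$ is exchangeable,
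$$\Pr[\{X,Y\}\text{ is high but not flat}]\le16\Pr[\mathcal E]. \tag{11}$$

*Step 4: low pairs are rare.* Call $y$ *good* if $\Pr[\{X,y\}\text{ is flat}\mid Y=y]\ge1/2$. Given a good $Y=y$, (10) shows that with probability at least $3/8$ the pair $\{X,y\}$ is flat and $\ell(X,y)\ge M(y)$. In that event $M(X)\ge M(y)-u$. If also $\{y,Z\}$ is low for $y$, the triple lies in $\mathcal E$. By conditional independence,
$$\Pr[Y\text{ is good and }\{Y,Z\}\text{ is low for }Y]\le\tfrac83\Pr[\mathcal E]. \tag{12}$$

Let $\eta=\Pr[Y\text{ is not good}]$. By (10) and (12), $\{X,Y\}$ is low for $Y$ with probability at most $\eta/8+O(\varepsilon)$. The same holds for $X$. Together with (11) and the definition of a good vertex, this gives
$$\eta/2\le\Pr[\{X,Y\}\text{ is not flat}]\le\eta/4+O(\varepsilon).$$
So $\eta=O(\varepsilon)$, and $\{X,Y\}$ is flat except with probability $O(\varepsilon)$.

*Step 5: flat pairs give close rows.* The laws of $(X,Y)$ and $(X,Z)$ are at $\ell_1$-distance $\varepsilon$. Hence the event $\mathcal N$ that $\{X,Y\}$ or $\{X,Z\}$ is not flat has probability $O(\varepsilon)$. Outside $\mathcal N$ we have $t(X,Z)\ge e^{-2u}t(X,Y)$. Therefore
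$$\delta(Y,Z)=2\,\mathbb E\Big[\Big(1-\frac{t(X,Z)}{t(X,Y)}\Big)_+\ \Big|\ Y,Z\Big]\le4u+2\Pr[\mathcal N\mid Y,Z].$$
Since $4u<1/10$, Markov's inequality proves (a).

**Proof of (b).** By (a) and (4), the vertices that are not pure have total weight $O(\varepsilon)$. They contribute $O(\varepsilon)$ to the sum in (b).

For a pure vertex $i$, let $\kappa_i=\sum_{j\notin C(i)}T_{ij}$. A transition that leaves the part of a pure vertex either ends at a vertex that is not pure or has $\delta>1/10$. Thus $\sum_{i\text{ pure}}\pi_i\kappa_i=O(\varepsilon)$.

Fix a part $C$ of pure vertices. Let $\bar T$, $\bar\varepsilon$ and $\bar\kappa$ be the $\pi_C$-averages of $T_i$, $\varepsilon_i$ and $\kappa_i$. For $i\in C$, the row vector $z=T_i-\bar T$ satisfies $\|z-zT\|_1\le\varepsilon_i+\bar\varepsilon$. Its entries sum to zero, and $C$ has $\delta$-diameter at most $1/5$. Hence
$$\|zT\|_1=\Big\|\sum_jz_j(T_j-T_i)\Big\|_1\le\tfrac15\|z\|_1+2(\kappa_i+\bar\kappa).$$
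It follows that
$$\|T_i-\bar T\|_1\le\tfrac54(\varepsilon_i+\bar\varepsilon+2\kappa_i+2\bar\kappa).$$
Reversibility gives $\bar T_j\le\pi_j/\pi(C)$ for $j\in C$, so $\|\bar T-\pi_C\|_1=2\bar\kappa$. Multiplying by $\pi_i$ and summing over the pure vertices proves (b). ∎

## Proof of Lemma 4

Let $\Delta=\|P\|_1-n$. If $\Delta<1$, then $\sum_i(r_i^2-1)\le2\Delta+\Delta^2\le3\Delta$, and Theorem 1 applies. So assume $\Delta\ge1$. Write $P=(\mathbf 1\mathbf 1^\top+xx^\top)/n$, where $\mathbf 1^\top x=0$ and $\|x\|_2^2=n$. We first clip $x$ and then round it.

**Clipping.** Put $H=\|x\|_1/2$. Draw an index $i$ with $x_i>0$ with probability $x_i/H$, and let $\xi=x_i$. Independently, draw $j$ with $x_j<0$ with probability $|x_j|/H$, and let $\zeta=|x_j|$. Define
$$\nu=\mathbb E\Big(1-\frac1{\xi\zeta}\Big)_+,\qquad\omega=\mathbb E(1-\xi\zeta)_+.$$
Since $\Delta$ is twice the negative mass of $P$, we have $\Delta=4H^2\nu/n$. Moreover,
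$$\mathbb E\Big[(\xi+\zeta)\Big(1-\frac1{\xi\zeta}\Big)\Big]=\frac{n-|\operatorname{supp}x|}H\ge0.$$
The positive part of the integrand has mean at most $2\sqrt n\,\nu$. The negative part has mean at least $2\omega$, because $(\xi+\zeta)/(\xi\zeta)\ge2$ when $\xi\zeta\le1$. Hence
$$\omega\le\sqrt n\,\nu. \tag{13}$$

By continuity, there is $a>0$ such that $\xi'=\xi/a$ and $\zeta'=a\zeta$ satisfy
$$\mathbb E(1-1/\xi')_+=\mathbb E(1-1/\zeta')_+=:\theta.$$
We claim that
$$\theta\le4\nu+4\sqrt{\nu\omega}. \tag{14}$$
Assume $\theta>0$, and let $\psi=\Pr[\xi'\ge1]\ge\theta$. Independence gives $\nu\ge\psi\theta\ge\theta^2$. This proves (14) if $\psi\ge1/2$ or $\omega\ge1/16$.

In the remaining case, $\omega\ge\frac12\mathbb E(1-\zeta')_+$. By Markov's inequality, $\zeta'\ge1-4\omega$ with probability at least $1/2$, and then $1/\zeta'\le1+8\omega$. If also $1-1/\xi'\ge16\omega$, then
$$1-\frac1{\xi'\zeta'}\ge1-\frac1{\xi'}-8\omega\ge\frac12\Big(1-\frac1{\xi'}\Big).$$
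Thus $\nu\ge\frac14(\theta-16\omega\psi)$. Using $\psi\le\nu/\theta$, we get $\theta\le4\nu+16\nu\omega/\theta$, which implies (14).

Let $y$ be $x$ clipped entrywise to $[-1/a,a]$. Clipping removes mass $H\theta$ from each sign, so $\mathbf 1^\top y=0$. By (13) and (14), $\theta\le8n^{1/4}\nu$. Therefore
$$\frac{\|xx^\top-yy^\top\|_1}n=\frac{\|x\|_1^2-\|y\|_1^2}n\le\frac{8H^2\theta}n\le16n^{1/4}\Delta. \tag{15}$$

**Rounding.** We use dependent rounding (Srinivasan 2001; Gandhi et al. 2006). It states that for $\rho\in[0,1]^n$ with sum $s$, there is a random set $C$ such that

- $\Pr[i\in C]=\rho_i$ for every $i$;
- $|C|\in\{\lfloor s\rfloor,\lceil s\rceil\}$;
- $\Pr[i,j\in C]\le\rho_i\rho_j$ for $i\ne j$.

Take $\rho_i=(y_i+1/a)/(a+1/a)$, so that $s=n/(1+a^2)$. Let $z_i=a$ on $C$ and $z_i=-1/a$ elsewhere. Then $\mathbb Ez=y$. Since $z_i^2=1+(a-1/a)z_i$, we also have $\mathbb E\|z\|_2^2=n$.

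The covariance matrix of $z$ is positive semidefinite with nonpositive off-diagonal entries. Its $\ell_1$-norm is therefore at most twice its trace, which gives
$$\frac1n\|\mathbb E zz^\top-yy^\top\|_1\le2. \tag{16}$$

The matrix $(\mathbf 1\mathbf 1^\top+zz^\top)/n$ equals $1/s$ on $C\times C$, equals $1/(n-s)$ on $C^c\times C^c$, and vanishes elsewhere. Its distance from the clustering matrix of $\{C,C^c\}$ is at most $|C|/s+|C^c|/(n-s)$, which has mean 2. If one part is empty, split off one vertex, at a further cost of at most 4. This produces a random $Q\in\mathcal Q_2$. By (15), (16) and $\Delta\ge1$,
$$\|P-\mathbb EQ\|_1\le16n^{1/4}\Delta+8\le24n^{1/4}\Delta .$$
Taking $\bar Q=\mathbb EQ$ proves the lemma. ∎
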